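# A short proof of the uniform optimality of the accelerated bundle-level method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan proved that the accelerated bundle-level (ABL) method solves smooth and non-smooth convex programming (CP) problems at the optimal rate without being given any problem constants. The known proofs divide the run into segments, restart the stepsizes in each segment, bound the segment lengths and add them up. We show that none of this is needed. With the predetermined stepsizes $\min\{1,9/t\}$, the same iteration can be analyzed at the single step where $t^2$ times the optimality gap is largest. The resulting bound has no logarithmic term, and it is smaller than Lan's for every choice of the parameters in his theorem. The argument also covers restricted memory and non-Euclidean prox-functions. Lan's statement for restarted stepsizes, with its original constants, is derived separately from the same lemma.

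**Keywords:** Convex programming, Complexity, Level methods, Acceleration

## 1 Introduction

Let $X$ be a nonempty compact convex set of diameter $D$ in a Euclidean space, and let $f:X\to\mathbb R$ be closed and convex. We are interested in the CP problem

$$f^*:=\min_{x\in X}f(x). \tag{1}$$

An oracle supplies $f(z)$ and a subgradient $f'(z)$, and hence the minorant $h(z,x):=f(z)+\langle f'(z),x-z\rangle$. For some unknown $L,M\ge0$, we assume that

$$f(x)-h(z,x)\le\varphi(\|x-z\|)\quad\forall x,z\in X,\qquad \varphi(r):=\tfrac L2r^2+Mr. \tag{2}$$

In high dimension, the best possible error after $t$ oracle calls is of order $LD^2/t^2$ when $M=0$, and of order $MD/\sqrt t$ when $L=0$ [13, 14]. Lan [7] combined Nesterov's acceleration with the level method of Lemaréchal, Nemirovskii and Nesterov [9]. His main theorem [7, Theorem 3] shows that the resulting ABL method attains both rates, and certifies its accuracy, without knowing $L$, $M$ or $D$.

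The proof in [7], like the one in the journal version [8], starts from two elementary estimates on the iterates. It then has four more stages:

1. A recursion is unrolled on each segment of the run.
2. The result is converted into a bound on the length of the segment.
3. The segments are counted and their lengths are summed.
4. Stepsizes are constructed that meet the conditions imposed along the way.

Later accelerated level methods [3, 5, 11, 12] also use an outer loop when $f^*$ is unknown. When $f^*$ is known, a single loop suffices [4]. Universal gradient methods [10, 15] attain the optimal rates too, but they estimate the curvature of $f$ and do not yield results on level methods. This raises the question of whether the segments, which [8, Section 2.2] regards as necessary for defining the stepsizes, play any essential role.

Our contribution has three parts. Firstly, we keep the ABL iteration, stop restarting its stepsizes, and replace the four stages by one summation. This proves the complexity bound of [7, Theorem 3] with smaller constants. We know of no earlier proof that the ABL iteration is optimal without restarts. Secondly, we show that the same summation handles a restricted-memory, non-Euclidean variant.

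Thirdly, [7, Theorem 3] is worded for restarted stepsizes, to which the new summation does not apply. We therefore also prove it exactly as worded. That proof is a condensed form of Lan's, and we claim no new idea in it. The two elementary estimates are likewise due to [7, 9], and are proved here in full.

Section 2 recalls the ABL method and Lan's theorem. Sections 3 and 4 state our results, Section 5 contains all the proofs, and Section 6 concludes.

## 2 Review of the accelerated bundle-level method

We number the steps consecutively over the whole run.

**The ABL method.**

*Input:* $\epsilon>0$, $\lambda\in(0,1)$, points $x_0,z_0\in X$, and a rule for the stepsizes $\alpha_t\in(0,1]$.

*Initialization:* Put $m_0=h(z_0,\cdot)$ and take $y_0\in\operatorname{Argmin}_X m_0$. Set $\mathrm{lb}_0=m_0(y_0)$, $\mathrm{ub}_0=f(y_0)$ and $\Delta_0=\mathrm{ub}_0-\mathrm{lb}_0$.

*For* $t=1,2,\dots$, as long as $\Delta_{t-1}>\epsilon$:

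1. Set $z_t=(1-\alpha_t)y_{t-1}+\alpha_tx_{t-1}$.
2. Set $m_t=\max\{m_{t-1},h(z_t,\cdot)\}$ and $\mathrm{lb}_t=\min_X m_t$.
3. Set $l_t=\lambda\,\mathrm{lb}_t+(1-\lambda)\,\mathrm{ub}_{t-1}$. Let $x_t$ be the projection of $x_{t-1}$ onto $\{x\in X:m_t(x)\le l_t\}$.
4. Set $\tilde y_t=(1-\alpha_t)y_{t-1}+\alpha_tx_t$, and take any $y_t\in X$ with $f(y_t)\le\min\{f(y_{t-1}),f(\tilde y_t)\}$. Set $\mathrm{ub}_t=f(y_t)$ and $\Delta_t=\mathrm{ub}_t-\mathrm{lb}_t$.

Since $m_{t-1}\le m_t\le f$, we have

$$\mathrm{lb}_{t-1}\le\mathrm{lb}_t\le f^*\le\mathrm{ub}_t\le\mathrm{ub}_{t-1}. \tag{3}$$

Thus the set in item 3 is nonempty, the gap $\Delta_t$ is nonincreasing, and $f(y_t)-f^*\le\Delta_t$. By (2), we also have $\Delta_0\le\varphi(D)$.

Lan's stepsize rule divides the run into *segments*. A segment that begins with gap $\delta$ ends as soon as the gap falls below $\lambda\delta$. The $j$-th step of every segment uses the $j$-th term of a fixed sequence $a_1,a_2,\ldots\in(0,1]$. With $\Gamma_1=1$ and $\Gamma_j=(1-\lambda a_j)\Gamma_{j-1}$, this sequence must satisfy

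$$\frac{a_j^2}{\Gamma_j}\le C_1,\qquad \Gamma_j\le\frac{C_2}{j^2},\qquad \Gamma_j\Big[\sum_{i=1}^j\Big(\frac{a_i}{\Gamma_i}\Big)^2\Big]^{1/2}\le\frac{C_3}{\sqrt j}\qquad\forall j\ge1. \tag{4}$$

We assume that $\epsilon<\varphi(D)$, because otherwise no step is taken.

**Theorem 1** (Lan [7, Theorem 3]). *Under this rule, the ABL method stops after at most $\mathcal N(\epsilon)+\mathcal S(\epsilon)$ steps, where*

$$\mathcal N(\epsilon)=\frac1{1-\sqrt\lambda}\Big(\frac{3C_1C_2LD^2}{2\lambda\epsilon}\Big)^{1/2}+\frac1{1-\lambda^2}\Big(\frac{3C_3MD}{\lambda\epsilon}\Big)^2,$$

$$\mathcal S(\epsilon)=\Big[1+\Big(\frac{3C_2}\lambda\Big)^{1/2}\Big]\Big\lceil\log_{1/\lambda}\frac{\varphi(D)}\epsilon\Big\rceil .$$

## 3 The ABL method without segments

In this section the stepsizes are fixed before the run starts. Nothing else in the method changes.

**Theorem 2.** *Let $\lambda\in(0,1)$, and set*

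$$c=\frac6\lambda,\qquad \alpha_t=\min\Big\{1,\frac ct\Big\},\qquad K=\max\Big\{\frac{c^2}{2\lambda},\frac{c^2}{4(1-\lambda)}\Big\}.$$

*Then, after any number $n\ge1$ of steps of the ABL method,*

$$f(y_n)-f^*\le\Delta_n\le\frac{KLD^2}{n^2}+MD\sqrt{\frac K{2n}}. \tag{5}$$

A single value of $\lambda$ already meets every bound that Theorem 1 provides.

**Corollary 3.** *With $\lambda=2/3$ and $\alpha_t=\min\{1,9/t\}$, the ABL method stops after at most*

$$\Big\lceil16\Big(\frac{LD^2}\epsilon\Big)^{1/2}+54\Big(\frac{MD}\epsilon\Big)^2\Big\rceil \tag{6}$$

*steps. This number is smaller than $\mathcal N(\epsilon)+\mathcal S(\epsilon)$ for every choice of $\lambda$, $\{a_j\}$, $C_1$, $C_2$ and $C_3$ allowed in Theorem 1.*

Two remarks are in order. First, (5) is optimal in order for both $M=0$ and $L=0$, although the method is told none of $L$, $M$ and $D$.

Second, (5) contains the weakly smooth rates of [8]. Suppose that $f(x)-h(z,x)\le H\|x-z\|^{1+\rho}$ with $\rho\in[0,1]$. Then (2) holds with $L=2Hs^{\rho-1}$ and $M=Hs^\rho$ for every $s>0$. Taking $s=Dn^{-3/2}$ gives $\Delta_n=\mathcal O(HD^{1+\rho}n^{-(1+3\rho)/2})$.

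## 4 A prox-level method without phases

Lan's accelerated prox-level method [7, Section 4] keeps its subproblems at a bounded size, using a device of Kiwiel [6] and of Ben-Tal and Nemirovski [1]. The same device works with our stepsizes.

Let $\|\cdot\|$ in (2) now be any norm. Let $\omega$ be differentiable and $\sigma$-strongly convex on $X$, and put

$$V(v,x)=\omega(x)-\omega(v)-\langle\nabla\omega(v),x-v\rangle .$$

For this variant, $D$ is defined by $D^2=\frac2\sigma\max_{X\times X}V$, so it is at least the diameter of $X$. In place of $m_t$ we maintain a prox-center $v$ and a localizer $Q_t$, starting from $v=x_0$ and $Q_0=X$. Items 2 and 3 of the method are replaced by the following.

2′. If $h(z_t,x)\le\mathrm{ub}_{t-1}-\lambda\Delta_{t-1}$ for some $x\in Q_{t-1}$, set $\mathrm{lb}_t=\mathrm{lb}_{t-1}$. Otherwise *refresh*: replace $Q_{t-1}$ by $X$ and $v$ by $x_{t-1}$, and set

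$$\mathrm{lb}_t=\max\big\{\mathrm{ub}_{t-1}-\lambda\Delta_{t-1},\ \min\nolimits_Xh(z_t,\cdot)\big\}.$$

3′. Define $l_t$ as before. Let $x_t$ minimize $V(v,\cdot)$ over $P_t=\{x\in Q_{t-1}:h(z_t,x)\le l_t\}$. Take any compact convex $Q_t$ with

$$P_t\subseteq Q_t\subseteq\{x\in X:\langle\nabla\omega(x_t)-\nabla\omega(v),x-x_t\rangle\ge0\}.$$

With the largest choice of $Q_t$, each subproblem adds at most two linear constraints to $X$.

**Theorem 4.** *This method is well defined, and Theorem 2 and the bound (6) hold for it.*

This gives the order of complexity of [7, Theorem 5], without the logarithmic term and without the parameter $\theta$ used there.

## 5 Convergence analysis

Section 5.1 is the complete proof of uniform optimality. The remaining subsections treat the constants, the restarted stepsizes and the prox-level variant. Throughout, $d_t:=\|x_t-x_{t-1}\|$.

### 5.1 Analysis of the ABL method without segments

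We begin with the two known estimates (cf. [9] and [7, Lemmas 1 and 7]). They hold for any stepsize rule.

**Lemma 5.** *The iterates of the ABL method have the following properties.*

*a) $\Delta_t\le(1-\lambda\alpha_t)\Delta_{t-1}+\varphi(\alpha_td_t)$ for every $t\ge1$.*

*b) If $1\le k\le T$ and $\lambda\Delta_k\le\Delta_T$, then $\sum_{t=k}^Td_t^2\le D^2$.*

*Proof.* a) We have $\|\tilde y_t-z_t\|=\alpha_td_t$. The affine function $h(z_t,\cdot)$ is at most $\mathrm{ub}_{t-1}$ at $y_{t-1}$ and at most $l_t$ at $x_t$. Hence, by (2),

$$\mathrm{ub}_t\le f(\tilde y_t)\le(1-\alpha_t)\mathrm{ub}_{t-1}+\alpha_tl_t+\varphi(\alpha_td_t)=\mathrm{lb}_t+(1-\lambda\alpha_t)(\mathrm{ub}_{t-1}-\mathrm{lb}_t)+\varphi(\alpha_td_t).$$

The claim follows because $\mathrm{ub}_{t-1}-\mathrm{lb}_t\le\Delta_{t-1}$.

b) Let $u$ minimize $m_T$ over $X$. For $k\le t\le T$, relation (3) gives

$$l_t\ge\mathrm{ub}_t-\lambda\Delta_t\ge\mathrm{ub}_T-\Delta_T=m_T(u)\ge m_t(u).$$

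So $u$ lies in the set onto which $x_{t-1}$ is projected, and therefore $d_t^2\le\|x_{t-1}-u\|^2-\|x_t-u\|^2$. Now sum over $t$. ∎

To use part b), we need a long stretch of steps on which the gap changes little. Such a stretch always precedes a step at which $t^2\Delta_t$ is maximal.

**Proof of Theorem 2.** Put $G_t=t^2\Delta_t$, and let $T$ maximize $G_t$ over $1\le t\le n$. We may assume that $\Delta_T>0$. Since $G_n\le G_T$ and $T\le n$, it suffices to show that

$$G_T\le KLD^2+MD\sqrt{K/2}\;T^{3/2}. \tag{7}$$

If $\sqrt\lambda\,T<c$, then $T^2\le2K$, and hence $T\le K/2$ because $K\ge8$. In this case (7) follows from $\Delta_T\le\varphi(D)$.

Otherwise, let $k=\lfloor\sqrt\lambda\,T\rfloor$, so that $1\le k<T$. For $k<t\le T$ we have $\alpha_t=c/t$ and, by the choice of $T$,

$$\lambda\Delta_t\le\lambda(T/t)^2\Delta_T<\Delta_T.$$

Lemma 5b) thus gives $\sum_{t=k+1}^Td_t^2\le D^2$. For the same $t$, multiply Lemma 5a) by $t^2$. Using $t^2-6t\le(t-1)^2-4t$ and $\Delta_{t-1}\ge\Delta_T$, we obtain

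$$4t\,\Delta_T\le G_{t-1}-G_t+\tfrac12c^2Ld_t^2+cM\,t\,d_t. \tag{8}$$

Sum (8) over $k<t\le T$, and put $W=\sum_{t=k+1}^Tt\ge(T^2-k^2)/2\ge(1-\lambda)T^2/2$. The terms in $G$ add up to $G_k-G_T\le0$. By the Cauchy–Schwarz inequality, $\sum td_t\le D\sqrt{TW}$. Therefore

$$\Delta_T\le\frac{c^2LD^2}{8W}+\frac{cMD}4\sqrt{\frac TW}\le\frac{KLD^2}{T^2}+MD\sqrt{\frac K{2T}},$$

which is (7). ∎

The left side of (8) comes from taking $\lambda\alpha_t$ larger than the critical value $2/t$. A surplus of this kind is familiar from accelerated gradient methods [2, 16], and maximizing a weighted quantity is a standard device in analysis. Here the maximization both supplies the hypothesis of Lemma 5b) and disposes of the boundary term $G_k$.

### 5.2 Comparing the constants

**Proof of Corollary 3.** Write $A=(LD^2/\epsilon)^{1/2}$ and $B=(MD/\epsilon)^2$. For $\lambda=2/3$ we have $K=243/4$. If $n\ge16A$ and $n\ge54B$, the two terms in (5) are at most $\epsilon/4$ and $3\epsilon/4$. This proves (6).

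Now let $\lambda$ and $\{a_j\}$ be as in Theorem 1. By (4), $\lambda a_j\le\kappa/j$ with $\kappa=\lambda\sqrt{C_1C_2}$, so $\Gamma_j$ is bounded below by a positive multiple of $j^{-\kappa}$. Since $\Gamma_j\le C_2/j^2$, we get $\kappa\ge2$.

Next, $\Gamma_i^{-1}-\Gamma_{i-1}^{-1}=\lambda a_i/\Gamma_i$. The Cauchy–Schwarz inequality and (4) then give

$$1-\Gamma_j=\lambda\Gamma_j\sum_{i=2}^j\frac{a_i}{\Gamma_i}\le\lambda C_3 .$$

Letting $j\to\infty$ yields $C_3\ge1/\lambda$. (Some constants printed in [7, Lemma 2] conflict with this and need correction. For instance, $C_3$ in part a) has lost a factor of 6.) Consequently

$$\mathcal N(\epsilon)\ge\frac{\sqrt6\,A}{\lambda^{3/2}(1-\sqrt\lambda)}+\frac{9B}{\lambda^4(1-\lambda^2)}\ge23A+60B,$$

because the two denominators are at most $27/256$ and $4/27$. Finally, $\mathcal S(\epsilon)\ge1$ covers the rounding in (6). ∎

### 5.3 Analysis of the restarted stepsizes

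This subsection follows the argument of [7] and uses only Lemma 5.

**Proof of Theorem 1.** Suppose that a segment begins after step $k$, with gap $\delta=\Delta_k$, and has at least $J+1$ steps, where $J\ge1$. Then $\Delta_{k+J}\ge\lambda\delta\ge\lambda\Delta_{k+1}$, so $\sum_{j=1}^Jd_{k+j}^2\le D^2$ by Lemma 5b).

Divide Lemma 5a) at $t=k+j$ by $\Gamma_j$, and sum over $1\le j\le J$. With (4) and the Cauchy–Schwarz inequality, this gives

$$\lambda\delta\le\Delta_{k+J}\le\Gamma_J\Big[\delta+\sum_{j=1}^J\frac{\varphi(a_jd_{k+j})}{\Gamma_j}\Big]\le\frac{C_2\delta}{J^2}+\frac{C_1C_2LD^2}{2J^2}+\frac{C_3MD}{\sqrt J}.$$

One of the last three terms is at least $\lambda\delta/3$. Hence the number of steps in the segment is at most

$$\nu(\delta):=1+\Big(\frac{3C_2}\lambda\Big)^{1/2}+\Big(\frac{3C_1C_2LD^2}{2\lambda\delta}\Big)^{1/2}+\Big(\frac{3C_3MD}{\lambda\delta}\Big)^2 .$$

The initial gaps of the segments lie in $(\epsilon,\varphi(D)]$. This range is covered by the intervals $(\epsilon\lambda^{-i},\epsilon\lambda^{-i-1}]$ with $0\le i<I:=\lceil\log_{1/\lambda}(\varphi(D)/\epsilon)\rceil$. Each initial gap is less than $\lambda$ times the previous one, so each interval contains at most one of them. As $\nu$ is nonincreasing, the total number of steps is at most

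$$\sum_{i=0}^{I-1}\nu(\epsilon\lambda^{-i})\le\mathcal S(\epsilon)+\mathcal N(\epsilon),$$

where we used $\sum_i\lambda^{i/2}\le(1-\sqrt\lambda)^{-1}$ and $\sum_i\lambda^{2i}\le(1-\lambda^2)^{-1}$. ∎

### 5.4 Analysis of the prox-level method

**Proof of Theorem 4.** The proof of Theorem 2 used only (3), the bound $\Delta_0\le\varphi(D)$, Lemma 5a), and Lemma 5b) under the strict hypothesis $\lambda\Delta_k<\Delta_T$. The bound on $\Delta_0$ is unchanged, and we verify the other three.

Put $E_t=\{x\in X:f(x)\le\mathrm{ub}_t-\lambda\Delta_t\}$. Assume inductively that $\mathrm{lb}_{t-1}\le f^*$ and $E_{t-1}\subseteq Q_{t-1}$, as is true for $t=1$.

- If step $t$ has no refresh, then $\mathrm{lb}_t=\mathrm{lb}_{t-1}$ and $l_t=\mathrm{ub}_{t-1}-\lambda\Delta_{t-1}$.
- If it has a refresh, then $E_{t-1}$ is empty. Hence $\mathrm{lb}_{t-1}\le\mathrm{lb}_t\le f^*$ and $l_t\ge\mathrm{lb}_t\ge\min_Xh(z_t,\cdot)$.

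In both cases $P_t$ is nonempty and contains $\{x\in X:f(x)\le l_t\}$. The optimality condition for $x_t$ shows that $Q_t$ can be chosen. Since $l_t\ge\mathrm{ub}_t-\lambda\Delta_t$, we have $E_t\subseteq P_t\subseteq Q_t$. So the method is well defined and satisfies (3). The proof of Lemma 5a) needs only (2), (3) and $h(z_t,x_t)\le l_t$, so it applies as written.

Finally, let $\lambda\Delta_k<\Delta_T$. A refresh at step $t$ forces $\Delta_t\le\lambda\Delta_{t-1}$, so none occurs at steps $k+1,\dots,T$. Thus $x_k,\dots,x_T$ are computed with the same center $v$. For $k\le t\le T$ we have

$$\langle\nabla\omega(x_{t-1})-\nabla\omega(v),x_t-x_{t-1}\rangle\ge0.$$

Indeed, $x_{t-1}=v$ if $t=1$ or step $t$ has a refresh, and otherwise the inequality follows from $x_t\in Q_{t-1}$. Strong convexity now gives $\frac\sigma2d_t^2\le V(v,x_t)-V(v,x_{t-1})$. Summing yields $\sum_{t=k}^Td_t^2\le D^2$. ∎

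## 6 Concluding remarks

The uniform optimality of the ABL iteration follows from two elementary estimates and one summation, which ends at the step where $t^2\Delta_t$ is largest. Segments are needed neither in the algorithm nor in its analysis, and removing them improves the complexity bound. Our comparison concerns worst-case guarantees only: we have not tested the two stepsize rules numerically.
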